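# Full-Gradients Make Generic ReLU Networks of Any Depth Learnable without Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the full-gradient explanations of a deep ReLU network are enough to predict what the network will do next. For any feed-forward graph without weight sharing, and for generic parameters, a polynomial-time learner that is shown the full-gradient whenever it errs makes only polynomially many mistakes. The bound is polynomial in the depth. The inputs may be chosen by an adversary, and the learner makes no queries. The only inputs excluded are those on which some neuron is cut off from the output, and networks with a linear residual stream have none.

The explanations need not determine the weights. We prove instead that the hidden activations of all networks consistent with them span a space of polynomial dimension. For randomly perturbed networks of depth $L$, a stable form of this fact gives distribution-free learning from explanations accurate to $\tilde O(L^2)$ bits. Under standard cryptographic assumptions, input-gradients do not suffice, neither genericity nor the condition on inputs can be dropped, and $\Omega(L)$ bits are necessary.

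## 1 Introduction

This paper asks whether explanations of a network's past outputs allow one to predict its future outputs. This is a basic test of an interpretability method, since a reader who has understood a model should eventually stop being surprised by it.

For example, consider an auditor who watches a network score loan applications and receives an explanation with every score. The auditor cannot submit applications and has no model of how they arise. A deep network can have exponentially many linear regions, so every application may fall in a new one. It is unclear why explanations of the old regions should say anything about the next.

Srinivas and Fleuret [1] argued that saliency maps are too small to describe a network's computation. They proposed the *full-gradient*, which adds one bias-gradient per neuron to the input-gradient. It is *complete*, in that it determines the output at the explained input. It is also *weakly dependent* on that input, in that it stays constant until some neuron switches. Both properties concern a single region. We show that full-gradients describe the computation across regions too, in a form that can be decoded efficiently.

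Two difficulties stand in the way. By weak dependence, a full-gradient does not display the value of any hidden neuron. Further, the full-gradients of the available inputs may leave many weights undetermined, although these weights control which neurons switch on. Expanding this ambiguity layer by layer costs time exponential in the depth.

Our contributions are as follows.

1. In § 3 we formulate the prediction task and show where it is hard. Input-gradients do not suffice, even for randomly perturbed networks. Full-gradients do not suffice for worst-case weights, or on inputs that block the gradient.
2. In § 4 we show that for generic weights and unblocked inputs, full-gradients give a polynomial mistake bound in polynomial time at every depth (Theorem 1).
3. In § 5 we prove a version for smoothed networks that tolerates adversarial errors in the explanations (Theorem 2).

## 2 Related Work

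Judging explanations by whether they help predict the model was advocated by Doshi-Velez and Kim [2], and tested with trained student models by Pruthi *et al.* [3]. Matching a teacher's gradients is an established distillation technique [4]. These works do not give polynomial-time learning guarantees.

The closest guarantee is due to Milli *et al.* [5]. They recover a one-hidden-layer network with linearly independent weight vectors from input-gradients at *chosen* points, and ask about deeper networks. Extraction from output queries [6, 7, 8] also relies on chosen points, which are used to locate the boundaries between linear regions. Our learner need never see a point near a boundary. If all hidden *activations* are revealed, each neuron can be fitted by linear programming; see Magen *et al.* [9]. If only the on/off states are revealed, one can use a feature for every path [10], but the number of paths is exponential in the depth. To our knowledge, no gradient explanation was previously known to permit polynomial-time learning at unbounded depth without queries.

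Learning from outputs alone is hard under cryptographic assumptions [11], even for randomly perturbed networks, as shown by Daniely *et al.* [12]. Our lower bounds adapt familiar ideas: hiding a secret behind inactive neurons [12], and encoding it in a branching program [11, 13].

The constancy of a tangent space along a generic fibre is classical, and Jacobian rank has been used to study the identifiability of ReLU networks [14]. Our new step combines this constancy with completeness to bound the span of the hidden activations when the network is *not* identifiable. We also use the ellipsoid method for online learning [15] and barycentric spanners [16].

## 3 Explanation *vs.* Prediction

In this section we define the task and describe what makes it hard.

A network is a directed acyclic graph with $D$ input nodes, some hidden neurons, and one output neuron $o$. Every node other than $o$ has an outgoing edge. There are $p$ edges and $n\le p+1$ nodes, and the longest path has $L\le p$ edges. Each edge has its own weight and each neuron has its own bias. With $h_j=x_j$ at the inputs, neuron $k$ computes

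$$z_k=b_k+\sum_{j\to k}W_{kj}h_j,\qquad h_k=a_kz_k .$$

The *gate* $a_k$ equals $\mathbf 1[z_k>0]$ for a ReLU neuron. It equals $1$ for a linear neuron, for an input, and for $o$. We call $a(\mathbf x)=(a_k)_k$ the *pattern* of $\mathbf x$, and put $f(\mathbf x)=h_o$. The learner knows the graph and the neuron types, but none of the parameters.

The full-gradient has one entry per node:

$$G(\mathbf x)=\big(\nabla_{\mathbf x}f(\mathbf x),\ \nabla_{\mathbf b}f(\mathbf x)\odot\mathbf b\big)\in\mathbb R^n .$$

Derivatives are taken with the gates held fixed, as in backpropagation. Let $\bar{\mathbf x}\in\mathbb R^n$ be $\mathbf x$ padded with ones. With the gates fixed, $f$ is linear in $(\mathbf x,\mathbf b)$. This gives the completeness identity $f(\mathbf x)=\langle\bar{\mathbf x},G(\mathbf x)\rangle$ of [1].

**Definition 1.** (Open input) An input, or its pattern, is *open* if every hidden neuron has a successor whose gate is $1$.

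In a fully connected layered network, this says that no hidden layer after the first is entirely off. It therefore holds whenever the input-gradient is nonzero. In a residual network with blocks $\mathbf h\mapsto\mathbf h+U\,\mathrm{relu}(V\mathbf h+\mathbf b)+\mathbf c$ and a linear output, every input is open.

**Definition 2.** (Prediction game) In each round an adversary presents an input $\mathbf x$, and the learner guesses $G(\mathbf x)$. If the guess is wrong, the learner is shown $G(\mathbf x)$. A *mistake* is a wrong guess on an open input.

By completeness, a correct guess gives $f(\mathbf x)$ exactly. Our two negative results hold in an easier setting, where the examples are uniformly random Boolean inputs. Call a random family of polynomial-size networks *unpredictable* from certain information if no polynomial-time learner, given that information for each example, guesses the sign of $f$ at a fresh input with probability at least $2/3$.

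**Proposition 1.** *Assume that one-way functions exist. There are two families of networks with parameters in $[-2,2]$ for which the following hold after every parameter receives independent uniform noise from $[-\sigma,\sigma]$, or from a grid in this interval, where $\sigma\le 1/(10n)$.*

*(a) In the first family all inputs are open. It is unpredictable from the sign of $f$, the exact input-gradient, and bias-gradients carrying suitable errors of size at most $\sigma^{L/2}$.*

*(b) The second family, whose inputs are not open, is unpredictable from exact full-gradients.*

**Proposition 2.** *Assume that pseudorandom functions computable in $\mathrm{NC}^1$ exist. There is a family that is unpredictable from exact full-gradients, although all its Boolean inputs are open and $a_k=\mathbf 1[G_k\neq0]$ for every hidden neuron.*

Both proofs are in the supplementary material. Proposition 2 shows that reading off the gates and fitting the neurons one at a time cannot work for all weights. Its networks rely on exact cancellations in the backward pass. We next show that generic weights leave no such hiding place.

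## 4 Learning from Full-Gradients

We first remove the unknown biases by rescaling. Suppose all biases are nonzero, set $b_j=1$ at the inputs, and define

$$\omega^*_{kj}=W_{kj}\,b_j/b_k .$$

We call $\omega^*$ the *teacher* and any $\omega\in\mathbb R^p$ a *student*. Students do not compute their own gates. Given a pattern $a$, a student has the forward and backward passes

$$y_j=x_j\ \text{ at inputs},\qquad y_k=a_k\Big(1+\sum_{j\to k}\omega_{kj}y_j\Big)\ \text{ at neurons},\tag{1}$$

$$g_o=1,\qquad g_j=a_j\sum_{j\to k}\omega_{kj}g_k\quad(j\ne o).\tag{2}$$

We write these as $y^\omega(\mathbf x;a)$ and $g^\omega(a)$. Both are polynomials in $\omega$ of degree at most $L$. For $\omega=\omega^*$ and $a=a(\mathbf x)$, we have $h_j=b_jy_j$ and $G=b_o\,g$. Since $G_o=b_o$, a full-gradient reveals $g$.

Completeness now reads $y_o=\langle\bar{\mathbf x},g\rangle$, and it holds for every $\omega$ and $a$. Differentiating it with respect to the weight of an edge $j\to k$ gives the identity on which the paper rests:

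$$g^\omega_k(a)\;y^\omega_j(\mathbf x;a)=\Big\langle\bar{\mathbf x},\ \frac{\partial g^\omega(a)}{\partial\omega_{kj}}\Big\rangle.\tag{3}$$

### 4.1 Properties of Regular Networks

**Definition 3.** (Regularity) Consider the polynomials $\omega\mapsto g_j^\omega(a)$, over all nodes $j$ and all patterns $a$, together with all minors of their joint Jacobian matrix. A network is *regular* if its biases are nonzero and each of these polynomials is either identically zero or nonzero at $\omega^*$.

This condition does not refer to the inputs, and an arbitrarily small perturbation achieves it.

**Proposition 3.** *For every graph, Lebesgue-almost all parameters are regular. If the parameters are drawn independently and uniformly from sets of at least $2^{Cp^2}/\delta$ numbers each, with $C$ an absolute constant, then the network is regular with probability at least $1-\delta$. Both claims remain true if at most one incoming weight of each neuron is frozen at $1$, as for identity skip connections.*

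**Gates are visible.** The polynomial $g_j^\omega(a)$ has one monomial, with coefficient $1$, for each path from $j$ to $o$ whose gates are all $1$. For a regular network, $G_j\ne0$ exactly when such a path exists. Hence an input is open exactly when each hidden neuron has a successor $k$ with $G_k\neq0$. In that case $a_j=\mathbf 1[G_j\ne0]$ for all hidden $j$.

**Matching is linear.** Say that a student *matches* an open input $\mathbf x$ if $g^\omega(a(\mathbf x))=g^{\omega^*}(a(\mathbf x))$. By induction from the output, this holds exactly when $\omega$ solves (2) with the observed $a$ and $g$ substituted. These equations are linear in $\omega$, so the students matching a set of inputs form an affine space. It need not be a point.

**Example 1.** (Regularity does not give identifiability) Suppose two neurons in the last hidden layer of a layered network are on for the same inputs of a finite set. Their bias-gradients are then proportional on that set. Equation (2) sees only one linear combination of their two incoming weight vectors, and this combination need not predict their common gate. If no pre-activation vanishes on the set, the situation persists under small perturbations.

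Such ambiguities can occur in many layers, and the forward pass multiplies them together. The next result says that their combined effect is nevertheless small.

**Proposition 4.** (Matching students span a small space) *Let the teacher be regular and let $X$ be a finite set of open inputs. For a student $\omega$, collect its hidden activations in the vector*

$$Y^\omega=\big(y_j^\omega(\mathbf x;a(\mathbf x))\big)_{\mathbf x\in X,\ j\text{ hidden}} .$$

*As $\omega$ ranges over all students matching every input of $X$, the vectors $Y^\omega$ span a space of dimension at most $p^2$.*

The idea is that the map from students to explanations sends all matching students to one point. Its derivative then takes values in one tangent space, of dimension at most $p$. By (3), this tangent space controls the hidden activations.

### 4.2 Prediction with Random Students

By Proposition 4, the teacher's activations lie in the span of those of $p^2$ random matching students. Each gate of the teacher is thus a linear threshold function of quantities that the learner can compute from the earlier gates.

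The learner keeps an affine space $F$, initially $\mathbb R^p$, and works in phases.

1. **Start of a phase.** Draw $R=p^2$ random students $\omega^1,\dots,\omega^R$ from $F$. For each ReLU neuron $k$, start an online halfspace learner on the features
$$\phi_k=\Big(1,\ \big(y_j^{\omega^r}\big)_{j\to k,\ r\le R}\Big).$$
2. **Guess.** Run all students on $\mathbf x$ in topological order, using common gates $\hat a_k$ supplied by the halfspace learners. Guess $b_o\,g^{\omega^1}(\hat a)$.
3. **After a mistake.** Read $a(\mathbf x)$ and $g$ from $G(\mathbf x)$. If (2) fails for some point of $F$, intersect $F$ with the solutions of (2) and start a new phase. Otherwise, correct the halfspace learner of the first wrong gate.

**Theorem 1.** *Consider any regular network whose parameters are rationals of bit length at most $B$, and inputs whose coordinates are rationals of bit length at most $B$. With probability at least $1-\delta$, the learner makes at most $\mathrm{poly}(p,B,\log(1/\delta))$ mistakes in the entire prediction game, even against an adaptive adversary. Each round takes time $\mathrm{poly}(p,B,\log(1/\delta))$. These polynomials do not depend on the graph or on its depth.*

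The standard conversion of mistake bounds [17] gives a learner from random examples. For every input distribution, even one that depends on the network, it runs in polynomial time. With high probability, its predictor is exactly right on all open inputs outside a set of probability $\varepsilon$. For regular residual networks as in § 3, both statements cover all inputs.

## 5 How to Handle Noise

Theorem 1 uses exact explanations, and its proof uses the rank of a Jacobian. That Jacobian may have extremely small nonzero singular values, so a direct perturbation argument is very costly. The following statement avoids any dependence on them. Norms of vectors are Euclidean.

**Proposition 5.** (Stability of the tangent space) *Let $\Psi:\mathbb R^p\to\mathbb R^M$ be a polynomial map of degree at most $L$, with Jacobian $J$. Fix $\lambda>0$, $H\geq1$ and $\rho,\delta\in(0,1]$. Let $\omega^*$ be uniform in an axis-parallel box with sides at least $\rho$. With probability at least $1-\delta$, the following holds for all $\omega$ with $\|\omega-\omega^*\|\le H$. If $\|\Psi-\Psi(\omega^*)\|\le\lambda$ on the segment from $\omega^*$ to $\omega$, then every column of $J(\omega)$ lies within*

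$$\lambda\,\big(2pLH/(\rho\delta)\big)^{O(L)}$$

*of the column space of $J(\omega^*)$.*

We apply this in the smoothed setting, similar to that of [12]. An adversary fixes parameters in $[-\Lambda,\Lambda]$, where $\Lambda\ge1$. It also fixes a distribution $\mathcal D$ on inputs in $[-\Lambda,\Lambda]^D$ whose coordinates have bit length at most $B$. Every weight and bias then receives independent uniform noise from $[-\sigma,\sigma]$.

**Theorem 2.** *There is an absolute constant $C$ and a learner with the following guarantee for all $\sigma,\varepsilon,\delta\in(0,1]$. The learner receives independent inputs from $\mathcal D$ together with their full-gradients, each entry corrupted adversarially by at most*

$$\Big(\frac{\sigma\varepsilon\delta}{2pB\Lambda}\Big)^{CL^2}.$$

*It uses $\mathrm{poly}(p,B,\Lambda,1/\sigma,1/\varepsilon,1/\delta)$ examples and time. With probability at least $1-\delta$ over the perturbation, the examples and its own coins, it returns a predictor $\hat f$ with*

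$$\Pr_{\mathbf x\sim\mathcal D}\big[\mathbf x\text{ is open and }|\hat f(\mathbf x)-f(\mathbf x)|>\varepsilon\big]\le\varepsilon .$$

The number of accurate bits required is thus quadratic in the depth and only logarithmic in the other parameters. By Proposition 1(a), errors of size $\sigma^{L/2}$ cannot be tolerated, so at least linear growth in the depth is unavoidable. The same proposition shows that in this very setting, decisions together with exact input-gradients do not suffice.

## 6 Conclusions and Future Work

We have shown that a generic ReLU network of any depth can surprise a reader of its full-gradients only polynomially many times on open inputs. This gives a computational meaning to the claim of [1] that bias-gradients carry information missing from input-gradients. It also means that releasing accurate full-gradients on ordinary data allows the model to be copied on that data.

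Three questions remain. First, our theorems do not cover weight sharing. For a convolutional filter, (3) yields only a sum over positions, and we do not know whether this is enough. Second, the precision needed lies between $L$ and $L^2$ bits, up to logarithmic factors. Third, our predictor is an ensemble with shared gates, and we do not know whether a network of the teacher's own architecture can be found efficiently.

# Supplementary Material

## 7 Proofs of Unpredictability

In each construction, the sign of $f$ encodes a pseudorandom bit $\Phi(\mathbf x)$ with a secret key, and the graph does not depend on the key. We show that the information given to the learner can be computed from $\mathbf x$ and $\Phi(\mathbf x)$ without the key. A successful learner would then distinguish $\Phi$ from a random function.

**Proof of Proposition 1.** One-way functions yield a pseudorandom $\Phi$ [18, 19]. Compute it from the key and $\mathbf x\in\{0,1\}^D$ by a circuit of NOR gates, all leading to a last gate. Arrange that $x_i$ feeds only one gate, which computes its negation.

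Represent each key bit by a ReLU neuron with no incoming edges and bias $\pm1$. Represent each NOR gate by a ReLU neuron with bias $1$ and incoming weights $-2$. Connect the last gate to $o$ with weight $1$, and set $b_o=-1/2$. This is family (b).

For family (a), add a chain of linear neurons $t_1\to\dots\to t_\ell\to o$, and an edge from every ReLU neuron to $t_1$. All added weights and biases are $0$ before the perturbation. Take $\ell$ to be the circuit depth plus one, so that $L\le2\ell$. Every input is now open.

After the perturbation, induction shows that each ReLU neuron outputs $0$ if its bit is $0$, and a value in $[1-\sigma,1+\sigma]$ if its bit is $1$. The chain neurons have values of size at most $1$. Hence $f$ is within $4\sigma$ of $\Phi(\mathbf x)-1/2$.

Whenever a ReLU neuron is on, all its ReLU successors are off. So for a ReLU neuron $j$ other than the last gate, $\partial f/\partial z_j$ is zero in family (b). In family (a), it is $a_j$ times the product of the $\ell+1$ weights on the path $j\to t_1\to\dots\to o$. The bias-gradient of $j$ then has size at most $(1+\sigma)\sigma^{\ell+1}\le\sigma^{L/2}$, and we report it as $0$.

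The remaining bias-gradients belong to the last gate, the chain and $o$. They depend only on $\Phi(\mathbf x)$ and the perturbation. The input-gradient depends only on the perturbation and the gates $1-x_i$ of the negation neurons. The reduction draws the perturbation itself, so it can produce all these quantities. ∎

**Proof of Proposition 2.** Take $\mathbf x\in\{\pm1\}^D$. By Barrington's theorem [13], $\Phi$ is computed by a program of polynomial length $\ell$ on five states. It starts in state $1$, applies a permutation $\pi_{t,\beta}$ at step $t$ when $x_{i(t)}=\beta$, and ends in state $1$ exactly when $\Phi(\mathbf x)=0$. Only the permutations depend on the key, because a step reading a key bit can be made to read $x_1$ and ignore it.

We use linear neurons $s_{t,r}$ and ReLU neurons $v_{t,r,\beta}$, for states $r$ and signs $\beta$:

$$s_{0,r}=1+\mathbf 1[r=1],\qquad v_{t,r,\beta}=\mathrm{relu}\big(s_{t-1,r}+(\ell+1)(\beta x_{i(t)}-1)\big),$$

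$$s_{t,r}=1+\sum_{r',\beta}\mathbf 1[\pi_{t,\beta}(r')=r]\;v_{t,r',\beta}.$$

Edges of weight zero are kept in the graph. By induction, $v_{t,r,\beta}$ is on exactly when $\beta=x_{i(t)}$, and $s_{t,r}=t+1+\mathbf 1[r\text{ is the state after step }t]$. Put

$$f=\sum_r s_{\ell,r}-\big(5\ell+\tfrac{13}2\big)+4\,\mathrm{relu}\big(s_{\ell,1}-\ell-\tfrac54\big)-4\,\mathrm{relu}\big(s_{\ell,1}-\ell-\tfrac32\big).$$

Then $f=1/2-\Phi(\mathbf x)$, and every Boolean input is open.

The last two ReLU neurons are both on if $\Phi(\mathbf x)=0$ and both off otherwise, so their contributions to the backward pass cancel. Thus $\partial f/\partial s_{\ell,r}=1$ for all $r$. Permutations preserve the all-ones vector, so $\partial f/\partial s_{t,r}=1$ for all $t$ and $r$. The derivative with respect to the pre-activation of $v_{t,r,\beta}$ is its gate, and step $t$ contributes $5(\ell+1)x_{i(t)}$ to $\partial f/\partial x_{i(t)}$. All biases are nonzero and independent of the key. Hence $G(\mathbf x)$ displays every gate, and it is computable from $\mathbf x$ and $\Phi(\mathbf x)$. ∎

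## 8 Proofs for Exact Full-Gradients

We use two standard facts.

- **Schwartz–Zippel.** A nonzero polynomial of degree $d$ vanishes with probability at most $d/K$ when its variables are drawn independently and uniformly from sets of size at least $K$.
- **Ellipsoid learner** [15, 20]. Given $N$ and $S$, there is an algorithm that maintains $c\in\mathbb Q^N$ and is repeatedly handed vectors $u$ of bit length at most $S$ with $\langle c,u\rangle\le0$. If some real $c^*$ satisfies $\langle c^*,u\rangle>0$ for all vectors handed to it, then there are at most $\mathrm{poly}(N,S)$ of them. Each update takes time $\mathrm{poly}(N,S)$.

**Proof of Proposition 3.** The Jacobian in Definition 3 has at most $n2^n$ rows and has $p$ columns. The definition therefore involves $2^{O(p^2)}$ polynomials, each of degree at most $pL$.

Every $\omega$ with nonzero coordinates arises from some choice of the free parameters. To see this, go through the neurons in topological order. Set $b_k=b_j/\omega_{kj}$ if $j\to k$ is frozen, and $b_k=1$ if $k$ has no frozen incoming edge. Then solve for the free weights.

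So a nonzero polynomial in $\omega^*$ is a nonzero rational function of the free parameters. Multiplying by $\prod_kb_k^{pL}$ turns each of our nonzero polynomials into a nonzero polynomial in the free parameters, of degree $O(p^3)$. Its zero set is null, as are the sets $\{b_k=0\}$. Schwartz–Zippel and a union bound give the discrete claim. ∎

**Proof of Proposition 4.** Define $\Psi(\omega)=(g^\omega(a(\mathbf x)))_{\mathbf x\in X}$, with the patterns held fixed. Let $J(\omega)$ be its Jacobian, and let $T$ be the column space of $J(\omega^*)$. The matching students form the affine space $A=\Psi^{-1}(\Psi(\omega^*))$.

*The columns of $J(\omega)$ lie in $T$ for all $\omega\in A$.* By regularity, $J$ attains its maximal rank at $\omega^*$, so its rank is constant near $\omega^*$. By the constant rank theorem, $\omega^*$ has a neighbourhood $U$ such that $\Psi(U)$ is a submanifold, whose tangent space at $\Psi(\omega)$ is the column space of $J(\omega)$ for each $\omega\in U$. For $\omega\in A\cap U$ we have $\Psi(\omega)=\Psi(\omega^*)$, so this column space is $T$. Let $\Pi$ be the orthogonal projection onto $T^\perp$. The polynomial map $\omega\mapsto\Pi J(\omega)$ vanishes on a nonempty open subset of the affine space $A$, and hence on all of $A$.

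*From tangents to activations.* Let $T'\subseteq\mathbb R^X$ be the image of $T$ under the linear map $(u_{\mathbf x})_{\mathbf x}\mapsto(\langle\bar{\mathbf x},u_{\mathbf x}\rangle)_{\mathbf x}$. Then $\dim T'\le p$. Let $\omega\in A$, so that $g^\omega=g^{\omega^*}$ on the patterns of $X$. By (3), for every edge $j\to k$,

$$\Big(g_k^{\omega^*}(a(\mathbf x))\;y_j^\omega(\mathbf x;a(\mathbf x))\Big)_{\mathbf x\in X}\in T' .\tag{4}$$

For each $\mathbf x\in X$ and each hidden $j$, openness and regularity give a successor $k$ with $g_k^{\omega^*}(a(\mathbf x))\neq0$. Dividing the corresponding entry of (4) by this number recovers $y_j^\omega(\mathbf x;a(\mathbf x))$. Thus $Y^\omega$ is the image of the $p$ vectors (4) under a linear map that does not depend on $\omega$. The image of $(T')^p$ under this map has dimension at most $p^2$. ∎

**Proof of Theorem 1.** We allow one mistake for learning $b_o$. The space $F$ always contains $\omega^*$, and its dimension drops at each new phase. So there are at most $p+1$ phases.

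The equations defining $F$ come from at most $p$ explanations, each of polynomial bit length. Gaussian elimination gives a parametrization $\omega_0+\sum_it_iv_i$ of $F$ with polynomial bit length. We draw a student by choosing each $t_i$ uniformly from $\{1,\dots,K\}$, where $K=\lceil(p+1)p^2L/\delta\rceil$. All students, features and guesses then have polynomial bit length.

Fix a phase. Let $X$ be the set of *all* open inputs of the allowed bit length that are matched by every point of $F$. This finite set is determined before the students are drawn. Let $V$ be the span of $\{Y^\omega:\omega\in F\}$. By Proposition 4, $\dim V\le p^2$.

Suppose the students drawn so far span a proper subspace of $V$. Take a linear functional that vanishes on this subspace but not on $V$. Its value at $Y^\omega$ is a nonzero polynomial in $t$ of degree at most $L$. The next student therefore enlarges the span with probability at least $1-L/K$. By a union bound, with probability at least $1-\delta$ the $R$ students span $V$ in every phase. Assume this event.

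Then $Y^{\omega^*}$ is a linear combination of $Y^{\omega^1},\dots,Y^{\omega^R}$. Since $z_k=b_k(1+\sum_{j\to k}\omega^*_{kj}y_j^{\omega^*})$, there is a vector $c_k^*$ with

$$z_k(\mathbf x)=\langle c_k^*,\phi_k(\mathbf x)\rangle\qquad\text{for all }\mathbf x\in X,$$

where $\phi_k(\mathbf x)$ is computed with the true gates. As $X$ is finite, we may slightly lower the constant coefficient of $c_k^*$ so that this inner product is positive when $a_k=1$ and negative when $a_k=0$.

The learner sets $\hat a_k=\mathbf 1[\langle c_k,\phi_k\rangle>0]$, where $c_k$ is maintained by an ellipsoid learner. Consider a mistake that does not end the phase. Its input $\mathbf x$ lies in $X$. If all gates had been right, the guess would have been right, because $\omega^1$ matches $\mathbf x$. So there is a first wrong gate $k$. Its features depend only on earlier gates, and therefore equal $\phi_k(\mathbf x)$.

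We hand $u=(2a_k-1)\phi_k(\mathbf x)$ to the ellipsoid learner of neuron $k$. This vector satisfies $\langle c_k,u\rangle\le0<\langle c_k^*,u\rangle$. Each neuron is thus corrected polynomially many times per phase. Summing over neurons and phases proves the theorem. ∎

## 9 Proofs for Noisy Full-Gradients

We use two facts about a polynomial $q$ in one variable, of degree at most $d$, with values in a normed space.

- **Markov's inequality.** On an interval of length $s$, $\max\|q'\|\le(2d^2/s)\max\|q\|$.
- **Lagrange interpolation.** For $0<h\le1/d$, we have $q(1)=\sum_{i=0}^dc_i\,q(ih)$ with $|c_i|\le h^{-d}$.

### 9.1 Stability of the Tangent Space

**Lemma 1.** *Let $\Delta$ be a polynomial of degree at most $d$ on $\mathbb R^p$, and let $\omega^*$ be uniform in an axis-parallel box with sides at least $\rho$. Put $r_0=\rho\delta/(12d^3p^{3/2})$. With probability at least $1-\delta$, we have $|\Delta(\omega)-\Delta(\omega^*)|\le|\Delta(\omega^*)|/2$ whenever $\|\omega-\omega^*\|\le r_0$.*

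**Proof.** First let $q$ be a nonconstant scalar polynomial of degree at most $d$, with complex roots $\alpha_i$. Since $q'/q=\sum_i1/(t-\alpha_i)$, the inequality $|q'(t)|>K|q(t)|$ forces $t$ to lie within $d/K$ of a root. Such real $t$ form a set of measure at most $2d^2/K$. For constant $q$ the set is empty.

Now let $q$ be vector-valued, and suppose $\|q'(t)\|>K\|q(t)\|$. For a standard Gaussian vector $\xi$, the two variables $\langle\xi,q'(t)\pm Kq(t)\rangle$ have positive covariance. Their product is therefore positive with probability at least $1/2$, and then $|\langle\xi,q'(t)\rangle|>K|\langle\xi,q(t)\rangle|$. By Fubini's theorem and the scalar case, such $t$ form a set of measure at most $4d^2/K$.

Apply this along each of the $p$ coordinates to each derivative tensor $\nabla^i\Delta$, for $0\le i<d$, with $K=4d^3p/(\rho\delta)$. With probability at least $1-\delta$, the Frobenius norms at $\omega^*$ satisfy $\|\nabla^{i+1}\Delta\|\le K\sqrt p\,\|\nabla^i\Delta\|$ for all $i$. Taylor's formula then gives

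$$|\Delta(\omega^*+v)-\Delta(\omega^*)|\le\big(e^{K\sqrt p\,\|v\|}-1\big)\,|\Delta(\omega^*)| .$$

Finally, $K\sqrt p\,r_0=1/3$ and $e^{1/3}-1<1/2$. ∎

**Proof of Proposition 5.** Let $\hat J=\begin{pmatrix}J\\\lambda I\end{pmatrix}$ be the Jacobian of $\omega\mapsto(\Psi(\omega),\lambda\omega)$. Let $P(\omega)$ be the orthogonal projection onto its column space. Put $d=2pL$. Both $\Delta=\det(\hat J^\top\hat J)>0$ and the matrix $N=\Delta\cdot P$ are polynomials in $\omega$ of degree at most $d$. Assume the conclusion of Lemma 1 for $\Delta$.

*The projection moves slowly.* On the ball of radius $r_0$ about $\omega^*$, the quantity $\|N\|_{\rm op}=\Delta$ lies between $\frac12\Delta(\omega^*)$ and $\frac32\Delta(\omega^*)$. Apply Markov's inequality to $N$ and $\Delta$ on coordinate segments of length $r_0$. Since $\partial_iP=(\partial_iN-P\,\partial_i\Delta)/\Delta$, we obtain

$$\|\partial_iP\|_{\rm op}\le\kappa:=12d^2/r_0\qquad\text{on the ball of radius }r_0/2 .$$

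*A differential inequality.* Let $v=\omega-\omega^*$. Evaluate all matrices at $\omega^*+tv$, and let primes denote derivatives in $t$. The hypothesis on the segment and Markov's inequality give $\|Jv\|\le2L^2\lambda$ for $t\in[0,1]$. Hence $\|\hat Jv\|\le(2L^2+H)\lambda$. Put $\mu=\sqrt p\,\kappa\,(2L^2+H)$ and restrict to $0\le t\le1/\mu$, so that $\|tv\|\le r_0/2$.

Differentiating $(I-P)\hat J=0$ gives $(I-P)\,\partial_i\hat J=(\partial_iP)\hat J$. By the symmetry of second derivatives, column $i$ of $\hat J'$ is $(\partial_i\hat J)v$. So column $i$ of $E=(I-P)\hat J'$ equals $(\partial_iP)\hat Jv$, and $\|E\|_F\le\mu\lambda$.

We can write $\hat J'=\hat J\,\Gamma+E$ for a $p\times p$ matrix $\Gamma$. The lower block of this equation is $0=\lambda\Gamma+E_{\rm low}$, which gives $\|\Gamma\|_F\le\mu$. The upper block is $J'=J\,\Gamma+E_{\rm up}$.

Let $\Pi$ project onto the orthogonal complement of the column space of $J(\omega^*)$, and put $Z(t)=\Pi J$. Then

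$$Z(0)=0,\qquad\|Z'\|_F\le\mu\|Z\|_F+\mu\lambda .$$

By Grönwall's inequality, $\|Z(t)\|_F\le2\lambda$ for $t\le1/\mu$. As $Z$ is a polynomial of degree at most $L$, interpolation gives $\|Z(1)\|_F\le2\lambda(L+1)(L\mu)^L$. This is the claimed bound. ∎

### 9.2 Random Students Span the Teacher

**Lemma 2.** *Let $F\subset\mathbb R^p$ be a convex body containing $\omega^*$. Let $Y$ be a polynomial map of degree at most $L$ from $\mathbb R^p$ into a space of dimension $q$. Draw $\omega^1,\dots,\omega^R$ independently and uniformly from $F$. With probability at least $1-2(L+1)q/(R+1)$,*

$$Y(\omega^*)=\sum_rc_rY(\omega^r)\quad\text{for some $c$ with}\quad\sum_r|c_r|\le q(L+1)(2pL)^L .$$

**Proof.** Call $\omega$ *covered* if $Y(\omega)$ is a combination of the $Y(\omega^r)$ whose coefficients have absolute sum at most $q$. Among any $R+1$ vectors in our space, choose a basis of their span with maximal volume. By Cramer's rule, the other vectors have coordinates in $[-1,1]$ in this basis [16]. By exchangeability, a fresh uniform $\omega\in F$ is uncovered with probability at most $q/(R+1)$.

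For $i=0,\dots,L$, put $t_i=i/(2pL)$ and $\omega_i=\omega+t_i(\omega^*-\omega)$. The point $\omega_i$ lies in $F$, and its density relative to the uniform law is at most $(1-t_i)^{-p}\le2$. So all $L+1$ points are covered with the stated probability. Now interpolate $t\mapsto Y(\omega+t(\omega^*-\omega))$ at $t=1$. ∎

### 9.3 Proof of Theorem 2

Let the sample be $\mathbf x^1,\dots,\mathbf x^m$, with $m$ chosen in Step 6. Put $Q=2mp\Lambda/(\sigma\varepsilon\delta)$. We assume that the errors are at most $\eta=Q^{-C'L^2}$ for a large constant $C'$. The constants in the exponents $O(\cdot)$ below are absolute and do not depend on $C'$. The learner first rounds the explanations to $O(\log(1/\eta))$ bits, which at most doubles the errors.

**Step 1: freezing the patterns.** Put $\gamma=\sigma\delta/(10n(m+1))$. Each $z_k(\mathbf x^i)$ is $b_k$ plus a quantity independent of $b_k$. Hence, except with probability $\delta/10$,

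$$|b_k|\ge\gamma\quad\text{and}\quad|z_k(\mathbf x^i)|\ge\gamma\qquad\text{for all }k,i.\tag{5}$$

The pre-activations are $Q^{O(L)}$-Lipschitz in the weights. Tile the cube of possible weights by congruent subcubes of side $Q^{-O(L)}$, so small that each pre-activation varies by less than $\gamma$ on each subcube.

Condition on the sample, on biases satisfying $|b_k|\ge\gamma$, and on the subcube containing the weights. Let $a^i$ be the pattern of $\mathbf x^i$ at the centre of this subcube. These patterns are now fixed. The teacher $\omega^*$ is uniform in an axis-parallel box with sides at least $\rho=Q^{-O(L)}$, and $\|\omega^*\|\le H_0=Q^{O(1)}$. We do not condition on the rest of (5). Whenever (5) holds, however, $a^i=a(\mathbf x^i)$.

**Step 2: reading the gates.** Consider a nonzero multilinear polynomial of degree $d$ whose nonzero coefficients all equal $1$. We claim that its absolute value at $\omega^*$ is below $(\tau\rho)^d$ with probability at most $2d\tau$. This is clear for $d=0$. Otherwise, pick a variable $\omega_e$ from a monomial of top degree, and write the polynomial as $\omega_eq_1+q_0$, with $q_0$ and $q_1$ free of $\omega_e$. Its absolute value is below $\tau\rho|q_1|$ with probability at most $2\tau$, and induction applies to $q_1$.

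Take $\tau=\delta/(20Lmn)$. Except with probability $\delta/10$, every $g_j^\omega(a^i)$ that is not identically zero has size at least $Q^{-O(L^2)}$ at $\omega^*$. Assume this event and (5). For large $C'$, thresholding recovers the support of each $G(\mathbf x^i)$. As in § 4.1, the learner then knows which examples are open, and knows their patterns. It discards the others. From now on $i$ ranges over the indices with $a^i$ open, and $\Psi(\omega)=(g^\omega(a^i))_i$.

**Step 3: approximately matching students.** Dividing each noisy explanation by its output entry gives vectors $\tilde g^i$ within $Q^{O(L)}\eta$ of $g^{\omega^*}(a^i)$. Let $\mathrm{res}(\omega)$ be the vector of residuals

$$\tilde g_j^i-a^i_j\sum_{j\to k}\omega_{kj}\,\tilde g_k^i\qquad(j\neq o).$$

Then $\|\mathrm{res}(\omega^*)\|\le\eta_1$ for a known rational $\eta_1=Q^{O(L)}\eta$. The quadratic function

$$\Theta(\omega)=\|\mathrm{res}(\omega)\|^2/\eta_1^2+\|\omega\|^2/H_0^2$$

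is strictly convex and satisfies $\Theta(\omega^*)\le2$. Completing squares gives $\Theta=\Theta_{\min}+\sum_{s=1}^pd_s\ell_s^2$, with rational $d_s>0$ and rational affine coordinates $\ell_s$. Choose rationals $w_s>0$ with $2\le d_sw_s^2\le8$, and let

$$F=\{\omega:\ |\ell_s(\omega)|\le w_s\text{ for all }s\}.$$

This parallelepiped contains $\omega^*$, and $\Theta\le8p+2$ on it. Every $\omega\in F$ thus has norm at most $Q^{O(1)}$ and residuals at most $Q^{O(L)}\eta$. Induction from the output in (2) gives

$$\|\Psi(\omega)-\Psi(\omega^*)\|\le\lambda\qquad\text{for all }\omega\in F,\tag{6}$$

where $\lambda=Q^{O(L)}\eta$ is a bound fixed in advance.

**Step 4: an approximately small span.** Define $Y^\omega$, $T$ and $T'$ as in Proposition 4 and its proof, using the retained examples. Apply Proposition 5 to $\Psi$ and the box of Step 1, with $H=Q^{O(1)}$ and failure probability $\delta/10$. Its conclusion holds for all $\omega$ at once, so it does not matter that $F$ depends on $\omega^*$ and on the errors. By (6) and the convexity of $F$, the columns of $J(\omega)$ lie within $Q^{O(L^2)}\eta$ of $T$ for every $\omega\in F$.

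By (3) and (6), each vector in (4) then lies within $Q^{O(L^2)}\eta$ of $T'$. By Step 2, the linear map that recovers $Y^\omega$ from these vectors has norm at most $Q^{O(L^2)}$. So there is a space $V$ of dimension at most $p^2$ with

$$\mathrm{dist}(Y^\omega,V)\le Q^{O(L^2)}\eta\qquad\text{for all }\omega\in F.\tag{7}$$

**Step 5: fitting the gates.** Draw $R=\lceil20(L+1)p^2/\delta\rceil$ students uniformly from $F$. Apply Lemma 2 to the orthogonal projection of $Y^\omega$ onto $V$, and then use (7). Except with probability $\delta/10$, there are coefficients with

$$\Big\|Y^{\omega^*}-\sum_rc_rY^{\omega^r}\Big\|\le Q^{O(L^2)}\eta,\qquad\sum_r|c_r|\le Q^{O(L)} .\tag{8}$$

The learner generates each student only to accuracy $\eta$, and stores it with $O(\log(1/\eta))$ bits per coordinate. This changes each $Y^{\omega^r}$ and $\Psi(\omega^r)$ by at most $Q^{O(L)}\eta$. The bounds (6) and (8) therefore keep their form for the stored students.

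By (8), for each ReLU neuron $k$ some linear function of $\phi_k(\mathbf x^i)$ approximates $z_k(\mathbf x^i)$ to within $Q^{O(L^2)}\eta<\gamma/2$, for all $i$ at once. By (5) and scaling, the linear program

$$(2a_k^i-1)\,\langle c_k,\phi_k(\mathbf x^i)\rangle\ge1\qquad\text{for all }i$$

is feasible. In polynomial time we find a solution whose bit length is polynomial in the dimension and in the bit length of a single constraint [20].

The predictor computes gates $\hat a$ from these vectors as in § 4.2. It returns $\hat f(\mathbf x)=\tilde b_o\langle\bar{\mathbf x},g^{\omega^1}(\hat a)\rangle$, where $\tilde b_o$ is the output entry of the first noisy explanation. On each retained example, induction in topological order gives $\hat a=a^i$. By (6) and completeness, the error on that example is at most $Q^{O(L)}\eta\le\varepsilon$.

**Step 6: generalization.** The predictor is described by $S=\mathrm{poly}(p,B,1/\delta,\log Q)$ bits. For this step, drop the earlier conditioning and fix only the perturbed network, so that the inputs are independent draws from $\mathcal D$. Say that a predictor fails at $\mathbf x$ if $\mathbf x$ is open and the error there exceeds $\varepsilon$. The probability that some predictor of at most $S$ bits has failure probability above $\varepsilon$, yet fails on no example, is at most $2^{S+1}e^{-\varepsilon m}$.

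Since $S$ grows only polylogarithmically with $m$, a polynomial $m$ makes this probability at most $\delta/10$. For this $m$ and a large enough $C$, the error bound in the theorem is at most $\eta$. The five exceptional events have total probability less than $\delta$, and every step takes polynomial time. ∎
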